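# Sharp dimension-free approximation of the null distribution of generalized distance correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy, uniformly in the dimensions, of the chi-squared mixture approximation to the null distribution of the sample generalized distance correlation. Suppose that both metrics have negative type, that $0<\delta\le1$, and that $M$ bounds the product of the standardized $(2+\delta)$th moments of the two double-centered distances. We prove that the Kolmogorov error is at most $C_\delta(M/n^\delta)^{1/(2\delta+4)}$, with no condition on the eigenvalues. The previous bound was $C_\delta(M/n^{\delta/2})^{1/(2\delta+5)}$. For $4\le M\le n^\delta$ the new order is the exact worst case, even for Euclidean distance on the line. On $[-1+\kappa,\infty)$ the error is $O\{(M/n^\delta)^{(1-\gamma)/2}\}$ for any fixed $\kappa,\gamma\in(0,1)$, and the exponent $1/2$ cannot be exceeded. With bounded third moments, these rates are $n^{-1/6}$ globally and nearly $n^{-1/2}$ at the usual critical values. We also show that the Half-Permutation procedure is consistent whenever $M=o(n^\delta)$.

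## 1. Introduction

Distance covariance (Székely et al., 2007) and the Hilbert–Schmidt independence criterion (Gretton et al., 2007) are standard tools for testing whether two random vectors are independent. Both are instances of generalized distance covariance (Lyons, 2013; Sejdinovic et al., 2013). The null limit is a chi-squared mixture in fixed dimensions and, under further conditions, a normal law in growing dimensions (Zhu et al., 2020; Gao et al., 2021).

The paper on which we build, cited as [S], joins these two regimes. Let $T_n$ be the scaled sample correlation, $H$ its chi-squared mixture, and $M_{X,\delta},M_{Y,\delta}$ the moments defined in Section 2. The main result of [S] (Theorems 3.2–3.3 and Remark 3) is that, under independence and for $0<\delta\le1$,
$$\sup_z|P(T_n\le z)-H(z)|\le C_\delta\Big(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta/2}}\Big)^{1/(2\delta+5)}.\tag{1.1}$$

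For $\delta=1$ and bounded moments the rate is $n^{-1/14}$, as in the related results of Xu et al. (2014) and Huang et al. (2023). Yanushkevichiene (2012) obtained $n^{-1/12}$ under moments of order $18/5$, with a constant involving the leading eigenvalue. Huang and Orbanz (2024) showed that $n^{-1/12}$ cannot be improved, under third moments, for general second-order U-statistics whose law varies with $n$.

Faster rates are known with constants that depend on the spectrum (Bentkus and Götze, 1999). The closest result is due to Liu et al. (2026). For a *fixed* law and a degenerate kernel of rank $r$ with a finite third moment, they prove the sharp rate $n^{-\min(r,3)/6}$. Their constant depends on the law and the kernel, so their theorem does not cover varying dimensions.

We determine the optimal form of (1.1) under the same assumptions. Its right side can be replaced by $C_\delta(M_{X,\delta}M_{Y,\delta}/n^\delta)^{1/(2\delta+4)}$, and a matching lower bound holds. Negative type is what allows us to pass the $n^{-1/12}$ barrier. At the usual critical values we obtain nearly the rate $n^{-\delta/2}$, again uniformly over all spectra.

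Section 2 fixes the setting. Section 3 states the upper and lower bounds, and Section 4 treats the Half-Permutation procedure. Section 5 concludes. All proofs are in the appendices.

Throughout, $0<\delta\le1$ and $\nu=2+\delta$. We write $u\lesssim v$ if $u\le Cv$, where $C$ depends only on $\delta$ unless stated otherwise. The Euclidean, Frobenius and $L^r$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$. We put $[n]=\{1,\dots,n\}$.

## 2. Estimation of generalized distance covariance

**2.1. Generalized distance covariance.** Let $(X_i,Y_i)$, $i\in[n]$, $n\ge4$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Let $\rho_X,\rho_Y$ be Borel metrics of negative type, with $E\rho_X(X_1,X_2)$ and $E\rho_Y(Y_1,Y_2)$ finite. Define
$$d_X(x,x')=\rho_X(x,x')-E\rho_X(x,X)-E\rho_X(X,x')+E\rho_X(X_1,X_2)$$
and $F_X=\|d_X(X_1,X_2)\|_2$, and define $d_Y,F_Y$ likewise. The generalized distance covariance is $E\{d_X(X_1,X_2)d_Y(Y_1,Y_2)\}$.

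We assume $0<F_X,F_Y<\infty$ and set $a=-d_X/F_X$ and $b=-d_Y/F_Y$. These kernels are symmetric, centered in each argument, non-negative definite and of unit $L^2$ norm. The moment condition of [S] is
$$M_{X,\delta}=E|a(X_1,X_2)|^\nu<\infty,\qquad M_{Y,\delta}=E|b(Y_1,Y_2)|^\nu<\infty.\tag{2.1}$$

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ list the products of an eigenvalue of $a$ and an eigenvalue of $b$, so that $\sum_j\lambda_j^2=1$. With i.i.d. $\chi_1^2$ variables $\eta_j$, put
$$H(z)=P\Big\{\sum_j\lambda_j(\eta_j-1)\le z\Big\}.$$

**2.2. Unbiased estimation.** For symmetric arrays $u,v$, let
$$\mathcal U(u,v)=\operatorname{av}(u_{ij}v_{ij})-2\operatorname{av}(u_{ij}v_{jk})+\operatorname{av}(u_{ij}v_{kl}),$$
where each average runs over distinct indices. Applied to the two arrays of sample distances, this is the unbiased estimator $\mathcal V_n(X,Y)$. The sample correlation is
$$\mathcal R_n=\mathcal V_n(X,Y)/\{\mathcal V_n(X,X)\mathcal V_n(Y,Y)\}^{1/2},$$
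taken to be zero unless the product under the root is positive. Set $T_n=\sqrt{n(n-1)}\,\mathcal R_n$.

Adding $f_i+f_j$ to either array does not change $\mathcal U$. Write $a_{ij}=a(X_i,X_j)$ and $b_{ij}=b(Y_i,Y_j)$. Then $T_n=N/\hat F$ on $\{\hat F>0\}$, where
$$N=\sqrt{n(n-1)}\,\mathcal U(a,b),\qquad \hat F=\{\mathcal U(a,a)\,\mathcal U(b,b)\}_+^{1/2}.\tag{2.2}$$
The leading term of $\mathcal V_n(X,Y)$ is $Q_n=F_XF_Y\operatorname{av}(a_{ij}b_{ij})$.

## 3. Unified distribution theory

We start with a moment inequality for non-negative definite kernels.

**LEMMA 3.1.** *Let $\Psi,\Psi'$ be i.i.d. random vectors in $\mathbb R^d$ with $E\|\Psi\|^\nu<\infty$. For every complex $d\times d$ matrix $A$,*
$$E|\Psi^\top A\Psi|^{\nu/2}\le\|A\|_F^{\nu/2}\,(E|\Psi^\top\Psi'|^\nu)^{1/2}.$$

When $A$ is the covariance matrix, the left side is the moment that governs Lindeberg's method. Jensen's inequality bounds it by $E|\Psi^\top\Psi'|^\nu$; see Xu et al. (2014, Remark 2.3). Lemma 3.1 gives a square root instead. It also applies to each part of the spectrum separately, which is important when $H$ is close to the law of $\chi_1^2-1$.

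**THEOREM 3.2.** *Assume (2.1) and let $X$ and $Y$ be independent. Then*
$$\sup_{z\in\mathbb R}|P(T_n\le z)-H(z)|\le C_\delta\Big(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta}}\Big)^{1/(2\delta+4)}.\tag{3.1}$$
*The same bound holds with $T_n$ replaced by $N$ or by $\sqrt{n(n-1)}\,Q_n/(F_XF_Y)$.*

To the right of $-1$ the approximation is much more accurate.

**THEOREM 3.3.** *Under the conditions of Theorem 3.2, for all $\kappa,\gamma\in(0,1)$,*
$$\sup_{z\ge-1+\kappa}|P(T_n\le z)-H(z)|\le C_{\delta,\kappa,\gamma}\Big(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta}}\Big)^{(1-\gamma)/2}.\tag{3.2}$$

The next theorem shows that (3.1) has the optimal order and that the exponent in (3.2) cannot exceed $1/2$.

**THEOREM 3.4.** *Let both metrics be Euclidean. Let $Y$ be Bernoulli$(1/2)$ and independent of $X$, so that $M_{Y,\delta}=1$. There is $c_\delta>0$ such that the following hold whenever $4\le M\le n^\delta$.*

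*(i) Some law of $X$ on at most three points of $\mathbb R$ has $M_{X,\delta}\le M$ and*
$$\sup_z|P(T_n\le z)-H(z)|\ge c_\delta(M/n^\delta)^{1/(2\delta+4)}.$$

*(ii) Some finitely supported law of $X$, in some dimension, has $M_{X,\delta}\le M$ and*
$$\sup_{z\ge0}|P(T_n\le z)-H(z)|\ge c_\delta(M/n^\delta)^{1/2}.$$

*Both statements remain true if $T_n$ is replaced by any given function of the sample.*

**REMARK 1.** Apart from constants, the bound (3.1) is at most the square of (1.1) whenever $M_{X,\delta}M_{Y,\delta}\le n^{\delta/2}$. Theorems 3.2 and 3.3 of [S] are stated with a finite-sample Gaussian analogue in place of $H$. After normalization, that analogue is within $Cn^{-1/5}$ of $H$ by Lemma A.8 of [S]. Hence (3.1) also improves them in their original form.

**REMARK 2.** The approximation is uniformly valid over the class $M_{X,\delta}M_{Y,\delta}\le M_n$, where $M_n\ge4$, if and only if $M_n=o(n^\delta)$. As an illustration, take Bernoulli variables with success probabilities $\pi_X,\pi_Y\le1/2$. The moment product has order $(\pi_X\pi_Y)^{-\delta}$. Our condition is then the familiar cell count rule $n\pi_X\pi_Y\to\infty$, whereas (1.1) needs $n(\pi_X\pi_Y)^2\to\infty$.

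**REMARK 3.** Cantelli's inequality gives $H(-u)\le2/(2+u^2)$ for $u>0$. For every level $\alpha<1/3$, the $(1-\alpha)$th quantile of $H$ therefore exceeds $-1+\kappa$, for some $\kappa>0$ depending only on $\alpha$. Thus (3.2) bounds the size error of the test that uses this quantile.

Applying the classical Berry–Esseen theorem to $H$ gives a normal approximation. Here $\Phi$ is the standard normal distribution function.

**COROLLARY 3.5.** *Under the conditions of Theorem 3.2,*
$$\sup_z|P(T_n/\sqrt2\le z)-\Phi(z)|\lesssim\sum_j\lambda_j^3+\Big(\frac{M_{X,\delta}M_{Y,\delta}}{n^{\delta}}\Big)^{1/(2\delta+4)}.$$

## 4. Half-Permutation calibration

Since $H$ is unknown, [S] proposed the following estimator. Let $n=2m$. Choose $m$ indices, match their $X$-observations bijectively with the $Y$-observations of the other $m$ indices, and compute $T_m$ from the matched pairs. Let $\hat H$ be the empirical distribution function of these values over all subsets and matchings. Its consistency is proved in [S] when $M_{X,\delta}M_{Y,\delta}=o(n^{\delta/2})$. We extend this to the full range of Remark 2.

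**THEOREM 4.1.** *Let the dimensions, the metrics and the joint law of $(X,Y)$ vary with $n$, with arbitrary dependence between $X$ and $Y$. If $M_{X,\delta}M_{Y,\delta}=o(n^\delta)$, then*
$$E\sup_z|\hat H(z)-H(z)|\to0.$$

Combined with Theorem 3.2, this shows that under the same moment condition the p-value $1-\hat H(T_n)$ is asymptotically uniform when $X$ and $Y$ are independent.

## 5. Conclusion

For $0<\delta\le1$ and $4\le M\le n^\delta$, the worst-case Kolmogorov error under independence and $M_{X,\delta}M_{Y,\delta}\le M$ has exact order $(M/n^\delta)^{1/(2\delta+4)}$. In the upper tail the optimal exponent is $1/2$, up to an arbitrarily small loss. We have not determined whether one can take $\gamma=0$ in (3.2).

## APPENDIX

We prove the theorems here, and the lemmas after the references. The following classical inequalities are used.

**(I1)** For independent centered $v_i$, Rosenthal's inequality gives $E|\sum v_i|^\nu\lesssim(\sum E|v_i|^2)^{\nu/2}+\sum E|v_i|^\nu$. For martingale differences, $E|\sum v_i|^{\nu/2}\le2\sum E|v_i|^{\nu/2}$ (von Bahr and Esseen, 1965).

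**(I2)** Let $F_1$ be a distribution function, and let $F_2$ have bounded variation and the same limits at $\pm\infty$. Let $f_1,f_2$ be their Fourier–Stieltjes transforms. For $T,u>0$ (Petrov, 1995, Section 5.1 and Lemma 1.16),
$$\sup|F_1-F_2|\lesssim\int_0^T\frac{|f_1-f_2|}{t}dt+\sup_{|x-y|\le1/T}|F_2(x)-F_2(y)|.$$
Moreover, $F_1$ gives mass at most $Cu\int_0^{1/u}|f_1|\,dt$ to any interval of length $u$.

**(I3)** A nonzero polynomial $V$ of degree at most two in Gaussian variables satisfies $P(|V|\le u)\lesssim(u/\|V\|_2)^{1/2}$ (Carbery and Wright, 2001).

**(I4)** Let $v_i$ be independent centered vectors in $\mathbb R^d$, let $|\cdot|$ be a seminorm, and suppose $E|\sum v_i|\le u$. For all $K,x\ge1$,
$$P\Big(\Big|\sum v_i\Big|>xu\Big)\le C_K\Big\{x^{-K}+\sum P(|v_i|>u)\Big\}.$$
Indeed, let $\pi(x)$ be the probability that some partial sum has seminorm above $xu$. Doob's inequality gives $\pi(x)\le1/x$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.7) gives $\pi(4x)\le\pi(x)^2+\sum P(|v_i|>u)$. Iteration proves the claim.

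*Reduction to finite rank.* The upper bounds use only (2.1), (2.2) and the four properties of $a,b$ listed in Section 2.1. Take finite partitions increasing to the Borel σ-field, average $a$ and $b$ over products of cells, and renormalize. The four properties persist, and the new kernels converge to $a,b$ in $L^\nu$.

Consequently the moments converge, $N$ and $\hat F$ converge in probability, and the eigenvalues converge in $\ell^2$. The bound $P(\hat F<1/2)\lesssim L$ in Lemma A.1 below passes to the limit, and $T_n$ converges in probability on $\{\hat F>0\}$. Since $H$ is continuous, it suffices to prove Theorems 3.2 and 3.3 for these finite-rank kernels, the latter with $\kappa/2$ in place of $\kappa$.

*Notation.* Under independence we can now write $a_{ij}b_{ij}=\Psi_i^\top\Psi_j$. Here $\Psi_i=\Psi(X_i,Y_i)$ is bounded and centered, with covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\|\Sigma\|_F=1$. We append zero coordinates so that $d\ge3$. Let $M$ be any number with $M\ge M_{X,\delta}M_{Y,\delta}=E|\Psi_1^\top\Psi_2|^\nu$, and put
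$$L=(M/n^\delta)^{1/2},\qquad\epsilon=L^{2/\nu}.$$
We may assume $L\le1/4$. Then $n\ge16$ and $n^{-1/2}\le L\le\epsilon\le1$.

Let $\xi_i=\Psi_i/\sqrt n$. Let $\zeta_i\sim N(0,\Sigma/n)$ and $G\sim N(0,\Sigma)$ be independent of each other and of the data. For $J\subset[n]$, let $S_J=\sum_{i\in J}\xi_i$, and let $\mathcal F_J$ be generated by the pairs indexed by $J$. Define
$$W=\sum_{i\ne j}\xi_i^\top\xi_j,\qquad W_G=\|G\|^2-\operatorname{tr}\Sigma,\qquad\sigma^2=\sum_{j\ge2}\lambda_j^2,\qquad\tau^2=\sum_{j\ge3}\lambda_j^2.$$
Thus $W_G$ has distribution function $H$. Put $\sigma_*=\sigma\vee\epsilon$ and $\tau_*=\tau\vee\epsilon$.

We write $\Delta=O_*(r)$ if $\min(1,|\Delta|)\le\sum_{k\le C}\Delta_k$, where each $\Delta_k\ge0$ depends on a fixed set of at most $n/2$ pairs and $E\Delta_k\lesssim r$. This relation is preserved by sums. Liu et al. (2026, Section 3.1) also split remainders in this way.

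### A.1. Proof of Theorem 3.2

Let $a_2(x)=Ea(x,X)^2$ and $b_2(y)=Eb(y,Y)^2$. Put
$$D_i=\{a_2(X_i)+b_2(Y_i)-2\}/n,\qquad D=\sum_iD_i.$$

**LEMMA A.1.** *We have $nE|D_1|^{\nu/2}\lesssim L$, $D=O_*(\epsilon)$ and $P(\hat F<1/2)\lesssim L$. Each of $W/n$, $N-W$ and $\hat F-1-D$ is $O_*(L)$.*

**LEMMA A.2.** *Let $V=c+\|s+\sqrt\theta G\|^2$, with $c,s$ fixed and $1/2\le\theta\le1$. Then*
$$P(|V-z|\le u)\lesssim\{u/(1+|z-EV|)\}^{1/2}.\tag{A.1}$$
*If $\sigma>0$, the density of $V$ is at most $C\sigma^{-1/2}$.*

For $I\subset[n]$ define
$$W^I=\Big\|S_{I^c}+\sum_{i\in I}\zeta_i\Big\|^2-\sum_{i\notin I}\|\xi_i\|^2-\frac{|I|}n\operatorname{tr}\Sigma.$$
Then $W^\emptyset=W$, and $W^{[n]}$ has the law of $W_G$. The next lemma is the main estimate.

**LEMMA A.3.** *For every $I\subset[n]$ and $0<t\le1/\epsilon$,*
$$E\big|E(e^{itW}-e^{itW^I}\mid\mathcal F_{I^c})\big|\lesssim L\{t^\delta+t^{(\nu-1)/2}+(\sigma_*t^2)^{(\nu-1)/2}\}.$$

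**PROOF OF THEOREM 3.2.** We must bound the error by $C\epsilon^{1/2}$. Let $|I|\ge n/2$, and let $\varrho_I$ be the Kolmogorov distance between the conditional laws of $W$ and $W^I$ given $\mathcal F_{I^c}$. Put $T=(\sigma_*\epsilon)^{-1/2}\in[1,1/\epsilon]$.

By Lemma A.2, $W^I$ falls in any interval of length $1/T$ with conditional probability at most $C\epsilon^{1/2}$. To see this, use (A.1) if $\sigma\le\epsilon$ and the density bound otherwise. Since $\delta\le(\nu-1)/2$, (I2) and Lemma A.3 give
$$E\varrho_I\lesssim\epsilon^{1/2}+L\epsilon^{-(\nu-1)/2}=2\epsilon^{1/2}.\tag{A.2}$$
Taking $I=[n]$ proves the desired bound for $W$.

By Lemma A.1, $\Delta=|N-W|+|\hat F-1|$ is $O_*(\epsilon)$. If $\Delta<1$, then $\hat F>0$, and the events $\{T_n\le z\}$ and $\{W\le z\}$ can differ only when $|W-z|\le(1+|z|)\Delta$. Hence
$$|P(T_n\le z)-P(W\le z)|\lesssim\epsilon+\sum_kP\{|W-z|\le C(1+|z|)\Delta_k\}.$$

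For each $k$, choose $I$ with $|I|\ge n/2$ such that $\Delta_k$ is $\mathcal F_{I^c}$-measurable. The mean $\mu=E(W^I\mid\mathcal F_{I^c})=\sum_{i\ne j\in I^c}\xi_i^\top\xi_j$ satisfies $E\mu^2\le2$. Also $1+|z|\le(1+|z-\mu|)(1+|\mu|)$. By (A.1), (A.2) and the Cauchy–Schwarz inequality, the $k$th probability is at most
$$2E\varrho_I+CE\{\Delta_k(1+|\mu|)\}^{1/2}\lesssim\epsilon^{1/2}.$$
This proves (3.1). The other two statistics differ from $W$ by $O_*(L)$, so the same argument applies to them. ∎

### A.2. Proof of Theorem 3.3

**LEMMA A.4.** *Let $c\ge0$, $B=\mathrm{Id}-c\Sigma$, and let $\ell_i=\ell(X_i,Y_i)$ be centered. Suppose that $\psi\ge1$ and $\sup|g^{(j)}|\le\psi^j$ for $j=1,2,3$. Then*
$$\Big|Eg\Big(\sum_{i\ne j}\xi_i^\top B\xi_j+\sum_i\ell_i\Big)-Eg(G^\top BG-\operatorname{tr}B\Sigma)\Big|\lesssim L(1+c)^3\psi^3+\psi^{3/2}nE|\ell_1|^{\nu/2}.$$

In the rest of this subsection, and in the proof of Lemma A.5, constants may also depend on $\kappa$ and $\gamma$. Put
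$$\Lambda=L^{-\gamma/15},\qquad t_0=\Lambda^5,\qquad t_1=\Lambda^{-6}/L.$$
We may assume that $L$ is below a suitable constant, so that $\Lambda$ is large.

**LEMMA A.5.** *Let $U=W+\sum_i\ell_i$, where $\ell_i=\ell(X_i,Y_i)$ is centered and $nE|\ell_1|^{\nu/2}\le\Lambda^2L$. Let $|I|=\lfloor n\Lambda^{-4}\rfloor$ and $\phi_I(t)=E(e^{itU}\mid\mathcal F_{I^c})$. There is an event $\mathcal E\in\mathcal F_{I^c}$ such that*
$$P(\mathcal E^c,\ U\ge-1+\kappa/2)\lesssim\Lambda^3L,\qquad E\Big\{1_{\mathcal E}\int_{t_0}^{t_1}\frac{|\phi_I(t)|}t\,dt\Big\}\lesssim\Lambda^3L.$$

**PROOF OF THEOREM 3.3.** Since $Ee^{W_G/4}\le C$, we have $1-H(\Lambda)\lesssim L$. By monotonicity it is enough to treat $z\in[-1+\kappa,\Lambda]$. Take $\ell_i=-zD_i$, which satisfies the hypothesis of Lemma A.5.

On $\{\hat F>0\}$, the inequality $T_n\le z$ is equivalent to $U+\Delta\le z$, where
$$\Delta=N-W-z(\hat F-1-D)=O_*(\Lambda L).$$
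Discarding the events $\{\hat F=0\}$ and $\{|\Delta|>\kappa/2\}$ gives
$$|P(T_n\le z)-P(U\le z)|\lesssim\Lambda L+\sum_kP(|U-z|\le C\Delta_k,\ U\ge-1+\kappa/2).$$
For each $k$, choose $I$ in Lemma A.5 so that $\Delta_k$ is $\mathcal F_{I^c}$-measurable. Apply the concentration bound in (I2) with $u=\max(2C\Delta_k,1/t_1)$:
$$P(|U-z|\le C\Delta_k\mid\mathcal F_{I^c})\lesssim t_0(\Delta_k+1/t_1)+\int_{t_0}^{t_1}\frac{|\phi_I(t)|}t\,dt.$$
Using this on $\mathcal E$, and the first bound of Lemma A.5 on $\mathcal E^c$, we obtain
$$|P(T_n\le z)-P(U\le z)|\lesssim\Lambda^{11}L.\tag{A.3}$$

Next fix a real even Schwartz function $\mathcal K$ whose Fourier transform $\hat{\mathcal K}$ equals one on $[-1,1]$. Put $g_z(u)=\int_{-\infty}^{t_0(z-u)}\mathcal K$. The function $x\mapsto E\{g_x(U)\mid\mathcal F_{I^c}\}$ has bounded variation, derivative $O(t_0)$ and transform $\phi_I(t)\hat{\mathcal K}(t/t_0)$. By (I2),
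$$|E\{1(U\le z)-g_z(U)\mid\mathcal F_{I^c}\}|\lesssim\frac{t_0}{t_1}+\int_{t_0}^{t_1}\frac{|\phi_I(t)|}t\,dt.$$
We use this on $\mathcal E$. On $\mathcal E^c$ we use that $|1(u\le z)-g_z(u)|$ is bounded, and is $O(L)$ for $u<-1+\kappa/2$ by the rapid decay of $\mathcal K$. It follows that $|P(U\le z)-Eg_z(U)|\lesssim\Lambda^{11}L$. Lemma A.4 with $c=0$ and $\psi=Ct_0$ then gives
$$|P(U\le z)-Eg_z(W_G)|\lesssim\Lambda^{15}L.\tag{A.4}$$

The proof of (A.4) also works with $\ell=0$. It applies to every sample size $n'\ge n$ with the same $L$, because we may take $M=L^2n'^\delta$. Letting $n'\to\infty$ and using Theorem 3.2, we get $|H(z)-Eg_z(W_G)|\lesssim\Lambda^{15}L$. Combine this with (A.3) and (A.4), and note that $\Lambda^{15}L=L^{1-\gamma}$. ∎

### A.3. Proof of Theorem 3.4

Both parts use a two-point comparison in the manner of Le Cam. Neither uses the form of $T_n$. Here $L$ and $\epsilon$ are defined from the given $M$, and both are at most one.

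*(i)* Put $h=(M^{1/\nu}-1)n^{-\delta/\nu}/4$, so that $\epsilon\lesssim h\le1/4$. Under $P$, let $X$ be Bernoulli$(1/2)$. Then $H$ is the law of $\chi_1^2-1$. Under $P'$, let $X$ take the values $0,1,1+nh$ with probabilities $1/2,\ 1/2-1/n,\ 1/n$. Denote the corresponding mixture by $H'$.

With $u(x)=1(x\ge1)-1/2$ and $v(x)=1(x>1)-1/n$, we have under $P'$
$$-d_X(x,x')/2=u(x)u(x')+nh\,v(x)v(x').$$
The covariance matrix of $(u(X),\sqrt{nh}\,v(X))$ has determinant $h(1-2/n)/4$ and Frobenius norm in $[1/4,5/4]$. Thus $\lambda_2\gtrsim h$, and $H'$ has density at most $Ch^{-1/2}$ by Lemma A.2. Since $E'|v(X)|^\nu\le1/n$, we also have $\|a\|_\nu\le1+4hn^{\delta/\nu}=M^{1/\nu}$.

The law of the sample under $P'$ dominates $(1-2/n)^n\ge1/16$ times its law under $P$. Let $e,e'$ be the two Kolmogorov errors, and let $J=(-1,-1+c_1h]$ with $0<c_1\le1$. Then
$$Cc_1\sqrt h+2e'\ge P'(T_n\in J)\ge\tfrac1{16}P(T_n\in J)\ge\tfrac1{16}\big(c\sqrt{c_1h}-2e\big).$$
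For a small constant $c_1$ this gives $\max(e,e')\gtrsim\sqrt h\gtrsim\epsilon^{1/2}$.

*(ii)* Let $H_v$ be the distribution function of $\{\eta_1-1+v(\eta_2-1)\}/\sqrt{1+v^2}$. The upper tails of $H_0$ and $H_1$ differ, so $c_0=|H_0(z_0)-H_1(z_0)|>0$ for some $z_0>0$. Let $k=\lceil C_1/L\rceil$, with $C_1\ge1$ chosen below. By the triangle inequality, some $v\in\{0,1/k,\dots,1-1/k\}$ satisfies
$$|H_v(z_0)-H_{v+1/k}(z_0)|\ge c_0/k.$$

Let $s_1,s_2$ be independent fair signs, and let $\iota$ be an independent Bernoulli variable with mean $\pi=c_0/(2kn)$. Consider the two random vectors
$$Z=(s_1,\sqrt v\,s_2)\qquad\text{and}\qquad Z=\big(s_1,\sqrt{v+\iota/(k\pi)}\,s_2\big).$$
The kernels $Z_1^\top Z_2/\|\operatorname{Cov}Z\|_F$ have mixtures $H_v$ and $H_{v+1/k}$, respectively. Their $L^\nu$ norms are at most
$$\sqrt2+k^{-1}\pi^{-\delta/\nu}\le\sqrt2+CC_1^{-2/\nu}M^{1/\nu}.$$
Since $M\ge4$, we have $\sqrt2\le2^{-1/6}M^{1/\nu}$. So both norms are strictly below $M^{1/\nu}$ when $C_1$ is a large constant.

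Now let $X=(Z,re)$, where $r>0$ and $e$ is an independent, uniformly chosen standard basis vector of $\mathbb R^{p-2}$. Outside an event of probability $1/(p-2)$,
$$\|X_1-X_2\|=\sqrt2\,r+\frac{\|Z_1-Z_2\|^2}{2\sqrt2\,r}+O(r^{-3}),$$
where the remainder is uniform over the finite support of $Z$. As $p\to\infty$ and then $r\to\infty$, the kernel $a$ therefore approaches $Z_1^\top Z_2/\|\operatorname{Cov}Z\|_F$ in $L^\nu$.

For suitable $p$ and $r$, both laws of $X$ have $M_{X,\delta}\le M$, and their values of $H(z_0)$ differ by at least $3c_0/(4k)$. The two sample laws are within $n\pi=c_0/(2k)$ in total variation. Hence one of the two errors at $z_0$ is at least $c_0/(8k)\gtrsim L$. ∎

### A.4. Proof of Theorem 4.1

For a fixed subset of indices, the selected $X$'s and $Y$'s form independent samples. By convexity it suffices to treat this single subset. We therefore consider $m$ pairs from $P_X\times P_Y$ and use the notation above with sample size $m$, so that $L\to0$. Sufficiently fine partitions for each $m$ again reduce the problem to finite rank.

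Let $\Pi$ denote averaging over all permutations of $Y_1,\dots,Y_m$. It is a contraction in $L^1$ and in $L^2$. The laws $H$ have variance two and are uniformly equicontinuous by (A.1). Approximating indicators on a finite grid, we see that it suffices to prove
$$E|\Pi g(T_m)-Eg(W_G)|\to0$$
for each fixed bounded $g$ with three bounded derivatives. Lemma A.1 gives $T_m-W\to0$ in probability, and Lemma A.4 gives $Eg(W)-Eg(W_G)\to0$. It remains to show that $\operatorname{Var}\{\Pi g(W)\}\to0$.

Fix $r\ge1$. Let $W_0$ be the part of $W$ with both indices above $r$, and put
$$u(x,y)=\frac2m\sum_{j>r}a(x,X_j)b(y,Y_j),\qquad v=\sum_{i\le r}u(X_i,Y_i).$$
Then $Eu(X_1,Y_1)^2\le4/m$ and $E(W-W_0-v)^2\le2r^2/m^2$. By (B.2) below, $E|v|^\nu\lesssim r^3L/m$. With constants depending on $g$, Taylor's formula gives
$$g(W)=g(W_0)+g'(W_0)v+e,\qquad|e|\lesssim|W-W_0-v|+|v|^{\nu/2}.$$
In particular, $Ee^2\lesssim r^2/m^2+r^3L/m$.

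Replace $X_1$ by an independent copy $X_1'$. Apart from two such remainders, $g(W)$ changes by $\vartheta_1$, where
$$\vartheta_k=g'(W_0)\{u(X_1',Y_k)-u(X_1,Y_k)\}.$$
The variables $\vartheta_1,\dots,\vartheta_r$ are orthogonal and have the same image under $\Pi$. Thus
$$E(\Pi\vartheta_1)^2\le E\Big(r^{-1}\sum_{k\le r}\vartheta_k\Big)^2\lesssim\frac1{mr}.$$

Since $\Pi g(W)$ is also the average over permutations of the $X$'s, the same bounds hold when a $Y_i$ is replaced. The Efron–Stein inequality over the $2m$ independent variables gives
$$\operatorname{Var}\{\Pi g(W)\}\lesssim1/r+r^2/m+r^3L.$$
Let $m\to\infty$ and then $r\to\infty$. ∎

## REFERENCES

[S] Manuscript on the unified distribution theory of generalized distance covariance and the Half-Permutation procedure (running title: *Test of Independence*).

V. Bentkus and F. Götze. Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.*, 27:454–521, 1999.

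P. J. Bickel, F. Götze and W. R. van Zwet. The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.*, 14:1463–1484, 1986.

E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10:672–688, 1982.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

L. Gao, Y. Fan, J. Lv and Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.*, 49:1999–2020, 2021.

F. Götze, A. Naumov, V. Spokoiny and V. Ulyanov. Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli*, 25:2538–2563, 2019.

A. Gretton, K. Fukumizu, C. Teo, L. Song, B. Schölkopf and A. Smola. A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.*, 20, 2007.

K. H. Huang, X. Liu, A. B. Duncan and A. Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. COLT*, 3827–3918, 2023.

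K. H. Huang and P. Orbanz. Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

C. Liu, S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu. Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656, 2026.

R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41:3284–3305, 2013.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41:2263–2291, 2013.

G. J. Székely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 35:2769–2794, 2007.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36:299–303, 1965.

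M. Xu, D. Zhang and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244, 2014.

O. Yanushkevichiene. On bounds in limit theorems for some U-statistics. *Theory Probab. Appl.*, 56:660–673, 2012.

C. Zhu, X. Zhang, S. Yao and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.*, 48:3366–3394, 2020.

## APPENDIX: LEMMAS AND PROOFS

### B.1. Lemmas

**LEMMA B.1.** *Let $x$ be a copy of $\xi_1$ or $\zeta_1$. Let $s$ be a sum of at most $n$ independent vectors of these two kinds, independent of $x$. For every complex matrix $A$ and every complex diagonal matrix $B$,*
$$nE|x^\top Ax|^{\nu/2}\lesssim L\|A\|_F^{\nu/2},\tag{B.1}$$
$$nE|s^\top Bx|^\nu\lesssim L\,\||B|^2\Sigma\|_F^{\nu/2}+L^2(1+\|B-\mathrm{Id}\|_F)^\nu.\tag{B.2}$$
*The coordinates satisfy $nE|x_j|^\nu\lesssim L$ and $E|s_j|^\nu\lesssim(\lambda_j\vee\epsilon)^{\nu/2}$.*

**PROOF.** Let $x'$ be an independent vector of either kind. Then $n^2E|x^\top x'|^\nu\lesssim n^{2-\nu}M=L^2$. Indeed, for fixed $y$ we have $E|y^\top G|^\nu\lesssim(y^\top\Sigma y)^{\nu/2}\le E|y^\top\Psi_1|^\nu$, which reduces the Gaussian cases to the definition of $M$. Lemma 3.1 now gives (B.1).

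For $A=B-\mathrm{Id}$ we have $|x^\top Ax'|^2\le(x^\top|A|x)(x'^\top|A|x')$. By independence and (B.1),
$$n^2E|x^\top Bx'|^\nu\lesssim L^2(1+\|A\|_F)^\nu.$$
Given $x$, the variance of $s^\top Bx$ is at most $x^\top|B|^2\Sigma x$. Rosenthal's inequality and (B.1) therefore give (B.2). The coordinate bounds follow from (B.1) with a coordinate projection, Rosenthal's inequality, and $L=\epsilon^{\nu/2}$. ∎

**LEMMA B.2.** *For $u\ge0$, let $f(u)=Ee^{iuW_G}$, $y_j=4u^2\lambda_j^2$ and $\omega(u)=\sum_jy_j/(1+y_j)$. Then*
$$|f(u)|\{1+\omega(u)\}^2\lesssim\{(1+u)(1+\sigma u)(1+\tau u)\}^{-1/2}.$$

**PROOF.** We have $|f(u)|^4=\prod_j(1+y_j)^{-1}$. Let $e_k$ be the $k$th elementary symmetric polynomial in the $y_j$. Let $Z$ be a sum of independent Bernoulli variables with means $y_j/(1+y_j)$. Then
$$|f(u)|^4(1+e_1+e_2+e_3)=P(Z\le3)\le8E2^{-Z}\le8e^{-\omega(u)/2}.$$
Summing over distinct indices one at a time gives $e_1\ge u^2$, $e_2\gtrsim\sigma^2u^4$ and $e_3\gtrsim\sigma^2\tau^2u^6$. Since $\tau\le\sigma\le1$, we get
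$$1+e_1+e_2+e_3\gtrsim\{(1+u)(1+\sigma u)(1+\tau u)\}^2.$$
The factor $e^{-\omega(u)/8}$ absorbs $\{1+\omega(u)\}^2$. ∎

### B.2. Proofs

**PROOF OF LEMMA 3.1.** We use a duality argument of $TT^*$ type. The exponent conjugate to $\nu/2$ is $\nu/\delta$. Let $w=w(\Psi)$ be complex with $\|w\|_{\nu/\delta}\le1$, and put $w'=w(\Psi')$. By Hölder's inequality,
$$\|E(w\Psi\Psi^\top)\|_F^2=E\{w\overline{w'}(\Psi^\top\Psi')^2\}\le\|\Psi^\top\Psi'\|_\nu^2.$$
Hence $|E(w\Psi^\top A\Psi)|\le\|A\|_F\|\Psi^\top\Psi'\|_\nu$. Take the supremum over $w$. ∎

**PROOF OF LEMMA A.1.** Partition $[n]$ into 16 blocks, each of size at most $n/8$. Split every sum below according to the blocks containing its indices. This gives a bounded number of pieces, each depending on at most $n/2$ pairs.

Under independence, each of $a_{ij}b_{ij}$, $a_{ij}b_{jk}$ and $a_{ij}b_{kl}$ has second moment one and is centered in every pair it involves. Terms with different index sets are therefore orthogonal. The pieces of $W$, $n\operatorname{av}(a_{ij}b_{jk})$ and $n\operatorname{av}(a_{ij}b_{kl})$ thus have $L^2$ norms $O(1)$, $O(n^{-1/2})$ and $O(n^{-1})$. This proves the claims on $W/n$ and $N-W$.

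Put $D_X=n^{-1}\sum_i\{a_2(X_i)-1\}$ and define $D_Y$ likewise, so that $D=D_X+D_Y$. Apply Lemma 3.1 to a feature vector of $a$, with $A$ its covariance matrix. This gives $Ea_2(X)^{\nu/2}\le M^{1/2}$. The same holds for $b_2$, so $nE|D_1|^{\nu/2}\lesssim L$. By (I1), each piece of $D_X$ has $(\nu/2)$th absolute moment $O(L)$. Hence $D_X=O_*(\epsilon)$. Since $\min(1,u^2)\le|u|^{\nu/2}$, also $D_X^2=O_*(L)$.

Next, $\mathcal U(a,a)=1+2D_X+r_X$, where
$$r_X=\operatorname{av}\{a_{ij}^2-a_2(X_i)-a_2(X_j)+1\}-2\operatorname{av}(a_{ij}a_{jk})+\operatorname{av}(a_{ij}a_{kl}).$$
We bound the pieces of the three averages in $L^1$.

- The first kernel is centered in each argument. Two applications of the von Bahr–Esseen inequality bound the $(\nu/2)$th absolute moment of each piece by $Cn^{2-\nu}M=CL^2$. Its $L^1$ norm is therefore $O(L)$.
- For fixed $j$, the sum of $a_{ij}a_{jk}$ over the relevant distinct $i,k$ has conditional $L^2$ norm at most $Cna_2(X_j)$ given $X_j$. Each piece of the second average has $L^1$ norm $O(n^{-1})$.
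- By orthogonality, each piece of the third average has $L^2$ norm $O(n^{-2})$.

Thus $r_X=O_*(L)$. The same conclusions hold for $Y$. Expanding the square root near one gives
$$1\wedge|\hat F-1-D|\lesssim(1\wedge D_X^2)+(1\wedge D_Y^2)+(1\wedge|r_X|)+(1\wedge|r_Y|),$$
the inequality being trivial unless all four terms are small. So $\hat F-1-D=O_*(L)$. Finally,
$$P(\hat F<1/2)\le P(|D|\ge1/4)+P(|\hat F-1-D|\ge1/4)\lesssim L.\qquad∎$$

**PROOF OF LEMMA A.2.** Since $\operatorname{Var}V\ge2\theta^2\ge1/2$, (A.1) follows from (I3). Density bounds of this kind are known (Götze et al., 2019); we include a short proof.

The characteristic function of $V$ has modulus at most $|f(\theta t)|$. If $\tau\ge\sigma/2$, Lemma B.2 and Fourier inversion give the claim. Otherwise $\lambda_2\ge\sigma/2$, and $\lambda_1^2+\sigma^2=1$ implies $\lambda_1\ge1/3$. Condition on all but the first two standardized coordinates of $G$. The event $\{z<V\le z+u\}$ is then an elliptic annulus of area at most $\pi u/(\theta\sqrt{\lambda_1\lambda_2})$. Its Gaussian measure is at most $Cu\sigma^{-1/2}$. ∎

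**PROOF OF LEMMA A.3.** We replace the indices of $I$ one at a time. As in Bolthausen (1982), the Gaussian vectors already inserted provide smoothing.

*Step 1: one replacement.* Suppose $k$ indices have been replaced, and put $\theta=k/n$. Let $s$ be the sum of the remaining $\xi_i$, leaving out the current index. Define the diagonal matrix $R=(\mathrm{Id}-2it\theta\Sigma)^{-1}$ and the quadratic form
$$\Gamma(y)=2t^2\theta\sum_j\lambda_j|R_{jj}|^2y_j^2.$$
Then $|R_{jj}|\le1$ and $\|R-\mathrm{Id}\|_F^2=\omega:=\omega(\theta t)$. Gaussian integration gives
$$Ee^{it(\|y+\sqrt\theta G\|^2-\theta\operatorname{tr}\Sigma)}=f(\theta t)e^{ity^\top Ry},\qquad|e^{ity^\top Ry}|=e^{-\Gamma(y)}.$$

Condition on the pairs that enter $s$. Up to a common factor of modulus one, the characteristic functions before and after the replacement equal $f(\theta t)e^{its^\top Rs}E_xe^{\alpha+\beta}$. Here $x$ is the current $\xi_i$ or $\zeta_i$, and
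$$\alpha=2its^\top Rx,\qquad\beta=it\,x^\top(R-\mathrm{Id})x+it\,r(x).$$
We take $r=0$ for $\xi_i$, and $r=\|x\|^2-n^{-1}\operatorname{tr}\Sigma$ for $\zeta_i$. The conditional means of $\alpha$, $\beta$ and $\alpha^2$ agree in the two cases.

We claim that
$$e^{-\Gamma(s)}|e^{\alpha+\beta}-1-\alpha-\beta-\alpha^2/2|\lesssim e^{-\Gamma(s)/2}|\alpha|^\nu+|\beta|^{\nu/2}.\tag{B.3}$$
If $|\beta|>1$, this follows from the triangle inequality and $e^{-\Gamma(s)}|e^{\alpha+\beta}|=e^{-\Gamma(s+x)}\le1$.

If $|\beta|\le1$, then $\Gamma(x)=-\operatorname{Re}\beta\le1$. The Cauchy–Schwarz inequality gives $|\operatorname{Re}\alpha|\le2\Gamma(s)^{1/2}\le\Gamma(s)/2+2$. Write the remainder as
$$(e^\alpha-1-\alpha-\alpha^2/2)+e^\alpha(e^\beta-1-\beta)+\beta(e^\alpha-1).$$
Its modulus is at most $Ce^{|\operatorname{Re}\alpha|}(|\alpha|^\nu+|\beta|^{\nu/2}+|\beta||\alpha|^\delta)$. Young's inequality $|\beta||\alpha|^\delta\le|\beta|^{\nu/2}+|\alpha|^\nu$ completes the proof of (B.3).

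*Step 2: moments of the remainder.* Since $\|r(x)\|_2\le\sqrt2/n$, (B.1) gives
$$nE|\beta|^{\nu/2}\lesssim Lt^{\nu/2}(1+\omega)^2.$$
Write $\alpha=\alpha_1+\alpha_2+\alpha_*$, where $\alpha_j=2itR_{jj}s_jx_j$. Applying (B.2) with $B=\operatorname{diag}(0,0,R_{33},\dots,R_{dd})$ gives
$$nE|\alpha_*|^\nu\lesssim Lt^\nu\tau_*^{\nu/2}(1+\omega)^2.$$
For $j=1,2$, use the coordinate bounds of Lemma B.1 and the inequality $\Gamma(s)\ge2\theta\lambda_j|tR_{jj}s_j|^2$. They give
$$nE\{e^{-\Gamma(s)/2}|\alpha_j|^\nu\}\lesssim Lm_j(\theta),\qquad m_j(\theta)=\min\{t^\nu(\lambda_j\vee\epsilon)^{\nu/2},\ (\theta\lambda_j)^{-\nu/2}\}.$$

Let $w(u)=\{(1+u)(1+\sigma_*u)(1+\tau_*u)\}^{-1/2}$. Because $\theta t\le1/\epsilon$, Lemma B.2 gives $|f(\theta t)|(1+\omega)^2\lesssim w(\theta t)$. The replacement therefore costs at most $CLn^{-1}h(k/n)$ in $L^1$, where
$$h(\theta)=w(\theta t)\{t^{\nu/2}+t^\nu\tau_*^{\nu/2}+m_1(\theta)+m_2(\theta)\}.$$

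*Step 3: summation.* The function $h$ is nonincreasing, so the total cost is at most $CL\{h(0)/n+\int_0^1h\}$. As $t\le1/\epsilon\le\sqrt n$, we have $h(0)/n\lesssim t^\delta$.

Since $w(u)\le u^{-1/2}$, the first term of $h$ integrates to at most $2t^{(\nu-1)/2}$. Splitting at $1/\sigma_*$ and $1/\tau_*$ gives
$$\int_0^\infty w\lesssim\sigma_*^{-1/2}\{1+\log(\sigma_*/\tau_*)\}.$$
Also $\tau_*^{\nu/2}\{1+\log(\sigma_*/\tau_*)\}\le\sigma_*^{\nu/2}$. Hence the second term integrates to at most $C(\sigma_*t^2)^{(\nu-1)/2}$.

For the last two terms we have
$$\int_0^1w(\theta t)m_j(\theta)\,d\theta\lesssim\{(\lambda_j\vee\epsilon)t^2\}^{(\nu-1)/2}.\tag{B.4}$$
If $\lambda_j\le\epsilon$, this follows from $w(u)\le u^{-1/2}$ and $t\epsilon\le1$. If $\lambda_j>\epsilon$, it follows from $w(u)\le u^{-1/2}$ and $m_j(\theta)\le t^\nu\lambda_j^{\nu/2}(\theta t^2\lambda_j^2)^{-1/4}$.

The bound (B.4) suffices for $j=2$, and for $j=1$ when $\lambda_1\le\sigma$. In the remaining case $\lambda_1^2\ge1/2$, and
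$$\int_0^1m_1(\theta)\,d\theta\lesssim\int_0^\infty\min(t^\nu,\theta^{-\nu/2})\,d\theta\lesssim t^\delta.\qquad∎$$

**PROOF OF LEMMA A.4.** Expand first in $\beta$ and then in $\alpha$, and use Young's inequality as in (B.3). For real $u,\alpha,\beta$ this gives
$$|g(u+\alpha+\beta)-g(u)-g'(u)(\alpha+\beta)-g''(u)\alpha^2/2|\lesssim|\psi\alpha|^\nu+|\psi\beta|^{\nu/2}.\tag{B.5}$$
Replace $(\xi_i,\ell_i)$ by $(\zeta_i,\tilde\ell_i)$ one index at a time, where $\tilde\ell_i=\zeta_i^\top B\zeta_i-n^{-1}\operatorname{tr}B\Sigma$. The final statistic has the law of $G^\top BG-\operatorname{tr}B\Sigma$.

At each step apply (B.5) with $\alpha=2s^\top Bx$ and $\beta=\ell_i$ or $\tilde\ell_i$. Here $x$ is the current vector and $s$ is the sum of the others. The polynomial terms have equal expectations. By (B.2), $nE|\alpha|^\nu\lesssim L(1+c)^\nu$. Since $\|\tilde\ell_i\|_2\le\sqrt2(1+c)/n$, also $nE|\tilde\ell_i|^{\nu/2}\lesssim L(1+c)^{\nu/2}$. Summing over $i$ proves the lemma. ∎

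**PROOF OF LEMMA A.5.** For a fixed vector $v$, define the seminorms $|v|_r=\|v^\top\Psi_1\|_r$, so that $|v|_2^2=v^\top\Sigma v$. We take
$$\mathcal E=\{|S_{I^c}|_2>2/\Lambda\}.$$

*Step 1: tail bounds.* We have $E|S_J|_2^2=|J|/n$, and $nE|\xi_1|_2^\nu\lesssim L$ by (B.1). Apply (I4) with $x=\Lambda$ and $K\ge15/\gamma$. For $(|J|/n)^{1/2}\le u\le1$,
$$P(|S_J|_2>\Lambda u)\lesssim L+(|J|/n)Lu^{-3}.\tag{B.6}$$
Taking $u=\Lambda^{-2}$ gives
$$P(|S_J|_2>1/\Lambda)\lesssim\Lambda^2L\qquad\text{for each }J\subset I.\tag{B.7}$$
Similarly, $E|S_J|_\nu^\nu\lesssim M^{1/2}$ by (B.2), and $nE|\xi_1|_\nu^\nu\le M^{1/2}L$. Thus (I4) gives, for every $J$,
$$P(|S_J|_\nu>C\Lambda M^{1/(2\nu)})\lesssim L.\tag{B.8}$$

*Step 2: the first assertion.* By (B.7) and (I1), we have $|S_I|_2\le1/\Lambda$ and $|\sum_i\ell_i|\le\kappa/4$ outside an event of probability $O(\Lambda^2L)$. If in addition $\mathcal E$ fails and $U\ge-1+\kappa/2$, then
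$$W+1-\Lambda|S_{[n]}|_2^2\ge\kappa/4-9/\Lambda\ge\kappa/8.$$
Apply Lemma A.4 with $c=\Lambda$, linear summands $-\Lambda(\xi_i^\top\Sigma\xi_i-1/n)$, and a smooth step function of width $\kappa/16$. The probability of the last event is at most
$$P(W_G+1-\Lambda G^\top\Sigma G\ge\kappa/16)+C\Lambda^3L.$$

Put $u=\Lambda-1$ and $y_j=2u\lambda_j(1-\lambda_j)\in[0,2u\lambda_j]$. Using $\sum_j\lambda_j^2=1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we find
$$Ee^{u(W_G+1-\Lambda G^\top\Sigma G)}=\prod_je^{-y_j/2}(1-y_j+2u^2\lambda_j^2)^{-1/2}\le1.$$
The Gaussian probability is therefore at most $e^{-(\Lambda-1)\kappa/16}\lesssim L$.

*Step 3: blocks and their linear terms.* As $\log t_1\lesssim\Lambda$, the second assertion follows if we prove
$$E\{1_{\mathcal E}|\phi_I(t)|\}\lesssim\Lambda^2L\qquad\text{for each }t\in[t_0,t_1].\tag{B.9}$$
We use blocks whose size depends on $t$, a classical device for U-statistics (see Bickel et al., 1986).

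Let $K=\lceil60/\gamma\rceil$ and $m=\lceil n\Lambda^3/t^2\rceil$. Since $t^2\le n$, we have $m/n\le2\Lambda^3/t^2\le2\Lambda^{-7}$. Choose disjoint sets $J_1,\dots,J_K\subset I$ of size $m$, and let $J$ be the complement of their union in $[n]$. Define
$$\mathcal E'=\{|S_J|_2>1/\Lambda,\ |S_J|_\nu\le C\Lambda M^{1/(2\nu)}\}\in\mathcal F_J.$$
By (B.7) and (B.8), $P(\mathcal E\setminus\mathcal E')\lesssim\Lambda^2L$. Since $I^c\subset J$, Jensen's inequality reduces (B.9) to the same bound for $E\{1_{\mathcal E'}|E(e^{itU}\mid\mathcal F_J)|\}$.

Up to an $\mathcal F_J$-measurable term, $U=\sum_kU_k+\sum_{k\le l}U_{kl}$, where
$$U_k=\sum_{i\in J_k}(2S_J^\top\xi_i+\ell_i),\qquad U_{kk}=\sum_{i\ne j\in J_k}\xi_i^\top\xi_j,\qquad U_{kl}=2S_{J_k}^\top S_{J_l}\quad(k<l).$$
On $\mathcal E'$, (B.5) shows that one summand of $U_k$ has conditional characteristic function
$$1-2t^2|S_J|_2^2/n+O(t^3\Lambda^3L/n).$$
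The error is $O(t^2\Lambda^{-3}/n)$, because $t\le t_1$. The subtracted term is at least $2t^2\Lambda^{-2}/n$. It is also at most $C\Lambda^{-10}\le1$, because $nL^2\ge M$. Therefore, on $\mathcal E'$,
$$|E(e^{itU_k}\mid\mathcal F_J)|\le(1-t^2\Lambda^{-2}/n)^m\le e^{-\Lambda}\lesssim L.\tag{B.10}$$

*Step 4: the quadratic terms.* Expand
$$\prod_{k\le l}e^{itU_{kl}}=\sum_{\mathcal G}\prod_{(k,l)\in\mathcal G}(e^{itU_{kl}}-1),$$
where $\mathcal G$ runs over the graphs on $[K]$, with loops allowed. The number of terms and their moduli are bounded by constants. If some vertex $k$ meets no edge of $\mathcal G$, integrate over the block $J_k$ first. By (B.10), this term contributes $O(L)$.

Otherwise choose a minimal set of edges of $\mathcal G$ covering all vertices, and bound the factors of the other edges by two. A minimal cover has at least $K/2$ edges and consists of vertex-disjoint loops and stars. Its components are therefore independent. For a loop,
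$$E|e^{itU_{kk}}-1|\le\sqrt2\,tm/n\le3\Lambda^{-2}.$$
For the center $k$ of a star, (B.6) with $u=\Lambda^{-3}$ gives $P(|S_{J_k}|_2>\Lambda^{-2})\lesssim\Lambda^2L$. Given $\mathcal F_{J_k}$, the leaves $l$ are independent. Outside this exceptional event they satisfy
$$E(|e^{itU_{kl}}-1|\mid\mathcal F_{J_k})\le2t\sqrt{m/n}\,|S_{J_k}|_2\le3\Lambda^{-1/2}.$$
The term of $\mathcal G$ thus has expected modulus at most $C(\Lambda^2L+\Lambda^{-K/4})\lesssim\Lambda^2L$. Summing over $\mathcal G$ proves (B.9). ∎
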